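# Relabeling without Spurious Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every permutation-invariant target, such as the posterior of a mixture model, can be relabeled so that only its genuine modes remain. We count modes by the small eigenvalues of the Langevin operator. For any density invariant under a finite group $\mathcal P$ of orthogonal matrices and any $k$, we construct an exact relabeling whose $k$th eigenvalue is within a factor $O(\log|\mathcal P|)$ of the $k$th eigenvalue on label-invariant functions. The constant is universal, and no separation, convexity or smoothness is assumed. For continuous positive targets on a cube, with at least two parameters per component, the relabeling can be a restriction to a fundamental domain. The logarithm is necessary in general. With $M$ fully exchangeable components, the worst-case loss lies between order $M$ and order $M\log M$, although there are $M!$ labelings. The construction minimizes a Lyapunov function that trades the entropy of the labels against their smoothness.

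## 1 Introduction

Relabeling is the standard way of drawing component-wise inference from a Markov chain Monte Carlo (MCMC) sample of a mixture posterior. With $M$ exchangeable components, all components have the same marginal and each mode is repeated up to $M!$ times. A relabeling rule permutes each draw in an attempt to keep one copy. The AMOR algorithm of Bardenet, Cappé, Fort and Kégl [1] gives this attempt a precise form. It restricts the target to a fundamental domain of the group of permutations, and it learns the domain during the run, with the aim of making the restricted target unimodal.

Such methods rest on the premise that one copy can be kept. This is clear when the components are well separated, but not when they overlap. Two components with at least two parameters each can trade places, without meeting, along a closed path of unlabeled configurations. A rule must cut or blur all such paths, and a badly placed cut creates modes that are artifacts of the rule. The convergence theory of AMOR [2] identifies the limiting distribution but does not bound its number of modes. To our knowledge, it was not known whether a rule that avoids these artifacts always exists.

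We show that it does, and we quantify what it costs. If a target has at most $k$ modes up to label switching at time scale $\tau$, then some probabilistic relabeling has at most $k$ modes at time scale $O(\tau\log|\mathcal P|)$ (Theorem 1). The relabeling is exact, so it changes no label-invariant inference. For regular targets, the same is achieved by a deterministic identifiability constraint (Theorem 2). Finally, we give targets on which every rule loses a factor of order $\log|\mathcal P|$ (Theorem 3). The first two results concern existence, and we make no claim about the cost of computing the rules.

Section 2 formalizes the question and reviews earlier work. Section 3 states the positive results and derives the rule. Section 4 presents the worst-case example, and Section 5 concludes. The longer proofs are in the supplementary material that follows the references.

## 2 Modes and label switching

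Let $\pi$ be a probability density on $\mathbb R^d$ that is invariant under a finite group $\mathcal P$ of orthogonal matrices. In mixture models, $d=qM$ and $\mathcal P$ permutes $M$ blocks of $q$ parameters. We write

$$N=|\mathcal P|\ge2,\qquad \ell=\log N,\qquad \bar f(x)=\frac1N\sum_{P\in\mathcal P}f(Px).$$

A *relabeling* of $\pi$ is a probability measure $\nu$ whose $N$ permuted copies average to $\pi$. Equivalently, $\nu=u\pi$ with $u\ge0$ and $\bar u=1$. It is the law obtained by drawing $x\sim\pi$ and reporting $Px$ with probability $u(Px)/N$. Deterministic rules correspond to $u=N\mathbf 1_{\mathcal D}$, where $\mathcal D$ is a *fundamental domain*, a set whose images under $\mathcal P$ tile the space up to null sets.

Our test functions are the bounded $C^1$ functions with bounded gradient. For $k\ge1$, let $\lambda_k(\nu)$ be the largest $\lambda$ such that any $k+1$ test functions have a linear combination $f$, with coefficients not all zero, satisfying

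$$\lambda\int f^2d\nu\le\int|\nabla f|^2d\nu.\tag{1}$$

This is the min-max definition of the $k$th eigenvalue of the Langevin operator, counted from $\lambda_0=0$. In particular, $\lambda_1(\nu)$ is the best constant in the Poincaré inequality $\lambda\operatorname{Var}_\nu f\le\int|\nabla f|^2d\nu$. This inequality passes to all marginals, rules out bottlenecks, and gives each coordinate exponential tails and variance at most $1/\lambda_1(\nu)$ [3]. More generally, $\lambda_k(\nu)\ge\lambda$ is the usual way of saying that $\nu$ has at most $k$ modes at time scale $1/\lambda$ [4, 5].

Define $\lambda_k^{\rm sym}$ in the same way from $\pi$, using only invariant test functions. These eigenvalues ignore label switching and measure what [6] calls genuine multimodality. Both sides of (1) are unaffected by relabeling when $f$ is invariant, so every relabeling satisfies

$$\lambda_k(\nu)\le\lambda_k^{\rm sym}.\tag{2}$$

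Our question is how close to equality one can get.

A small example shows what can go wrong. AMOR selects the permutation that minimizes $L_\theta(Px)$, where $L_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu)$. Take $M=q=2$, and put $y=x_1+x_2$ and $z=x_1-x_2$. Let $\nu_0$ make $y$ uniform on a disc and, independently, $z=(\alpha+r)(\cos\alpha,\sin\alpha)$, with $r$ uniform on $[1,2]$ and $\alpha$ uniform over one full turn starting at $0$. This spiral is disjoint from its image under the swap $z\mapsto-z$. Let $\pi$ be the average of the two copies.

The relabeling $\nu_0$ is a Lipschitz image of a uniform law on a convex body, so $\lambda_1(\nu_0)>0$. However, for fixed $y$, the difference between the two values of $L_\theta$ is linear in $z$. For every $\theta$, AMOR therefore keeps half of each spiral, and its target has $\lambda_1=0$. The soft variant suggested in [1] also gives mass to both spirals and fails in the same way.

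Existing rules include ordering constraints [7], loss minimization [8, 9], probabilistic relabeling [10], and transport on a fundamental domain [11]. We know of no converse to (2) for any of them. The easy direction is a working tool: [12] derives Poincaré inequalities for invariant functions by splitting particular measures into symmetric parts that satisfy unrestricted ones. Theorem 1 shows that for finite groups such parts always exist.

The closest general results come from other fields. [13] partitions a graph with few small eigenvalues into expanders, by finding well-connected cores and attaching the remaining vertices to them. We borrow this two-stage plan. Their loss, however, is polynomial in the number of small eigenvalues, which here can be $N$, and their parts need not be fundamental domains. For Riemannian coverings, [14] constructs fundamental domains that preserve the bottom eigenvalue $\lambda_0$, which in our setting is always zero.

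## 3 A relabeling rule without spurious modes

Our main results reverse (2).

**Theorem 1.** *For every $\mathcal P$-invariant probability density $\pi$ on $\mathbb R^d$ and every $k\ge1$, there is a relabeling $\nu$ with*

$$\lambda_k(\nu)\ge\frac{\lambda_k^{\rm sym}}{16000\,\log|\mathcal P|}.$$

**Theorem 2.** *Suppose that $\mathcal P$ is a group of block permutations with $q\ge2$, and that $\pi$ is continuous and positive on $[0,1]^d$ and zero elsewhere. For every $k\ge1$, there is a fundamental domain $\mathcal D$ of the cube, which is a finite union of polytopes, with*

$$\lambda_k(N\mathbf 1_{\mathcal D}\,\pi)\ge\frac{\lambda_k^{\rm sym}}{4\cdot10^5\,\log|\mathcal P|}.$$

We first treat a Markov kernel $K$ that is $\pi$-reversible and commutes with $\mathcal P$. Put $A=I-K$, and for $u\ge0$ let

$$\mathcal E_u(f)=\frac12\iint u(x)\,(f(x)-f(y))^2\,\pi(dx)K(x,dy),\qquad\mathcal E=\mathcal E_1 .$$

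Define $\lambda_k(u\pi,K)$ as in (1), with $\mathcal E_u(f)$ on the right and bounded measurable test functions. Define $\lambda_k^{\rm sym}(K)$ likewise, with $u=1$ and invariant functions. Integrals written without a measure are with respect to $\pi$.

### 3.1 Derivation of the rule

In this subsection the state space is finite, $\pi>0$, and $\lambda$ is a real number with $0<\lambda\le\lambda_k^{\rm sym}(K)$. The action of $\mathcal P$ need not be free. By the spectral theorem, there are functions $e_1,\dots,e_k$ such that

$$\mathcal E(f)\ge\lambda\int f^2\quad\text{for all invariant } f\perp e_1,\dots,e_k.\tag{3}$$

We begin by relaxing the constraint $\bar u=1$. For $u\ge0$, write $\psi=\sqrt u$ and $s=\sqrt{\bar u}$, and define the Lyapunov function

$$w(u)=-\int u\log\frac u{\bar u}+T\big(2\mathcal E(\psi)-\mathcal E(s)\big)+\frac\ell2\int(\bar u-1)^2,\qquad T=\frac{9\ell}\lambda.\tag{4}$$

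The first term rewards decisive labels, the second penalizes rough ones, and the third keeps $\bar u$ near $1$. Balancing entropy against energy is familiar from the study of log-Sobolev extremals [15], and paying for cuts from a logarithmic budget is familiar from expander decompositions [16]. The additional ingredient is the negative term $-\mathcal E(s)$, whose second variation absorbs that of the penalty.

Put $\mathcal G_\psi(f)=\frac12\sum_{x,y}\pi(x)K(x,y)\psi(x)\psi(y)(f(x)-f(y))^2$, so that $\mathcal G_\psi\le\mathcal E_u$. Expanding the squares gives the ground state identity

$$\mathcal E(\psi f)=\mathcal G_\psi(f)+\int f^2\,\psi A\psi,\tag{5}$$

and the same identity holds for $s$. By Cauchy–Schwarz, $N^{-1}\sum_P\psi(Px)\psi(Py)\le s(x)s(y)$. Hence

$$\overline{\psi A\psi}\ge sAs,\qquad\text{and}\qquad\mathcal G_\psi(f)\le\mathcal G_s(f)\ \text{ for invariant }f.\tag{6}$$

In particular, the second term of $w$ is nonnegative. Since $u\le N\bar u$, the first term is at least $-\ell\int\bar u$. The continuous function $w$ is thus coercive and has a minimizer $u$, which we call the *core*.

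**Proposition 1.** *The core satisfies $\bar u\le2$. Moreover, $\int f^2u\le T\mathcal E_u(f)$ for all $f$ in a subspace of codimension at most $k$.*

**Proof** For any function $f$, the perturbation $u_t=u(1+tf)$ is admissible for small $|t|$, and $w(u_t)$ is smooth in $t$. We have $\bar u_t=\bar u(1+tm)$, where $m=\overline{uf}/\bar u$, with $m=0$ where $\bar u=0$.

When $f$ is the indicator of an orbit, the vanishing of the first derivative gives

$$T\big(2\,\overline{\psi A\psi}-sAs\big)=\overline{u\log(u/\bar u)}+\ell(1-\bar u)\bar u.\tag{7}$$

Together with (6), this yields

$$T\,sAs\le\ell(2-\bar u)\bar u.\tag{8}$$

At a maximum of $s$ the left side is nonnegative, so $\bar u\le2$.

Now let $f$ be arbitrary. The second derivative of $\sqrt{(1+ta)(1+tb)}$ at $0$ is $-(a-b)^2/4$. The second derivative of $\mathcal E(\sqrt{u_t})$ is therefore $\mathcal G_\psi(f)/2$, and that of $\mathcal E(\sqrt{\bar u_t})$ is $\mathcal G_s(m)/2$. Since the second derivative of $w(u_t)$ is nonnegative,

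$$\int f^2u\le T\mathcal G_\psi(f)+\int(1+\ell\bar u)\,m^2\bar u-\frac T2\mathcal G_s(m).\tag{9}$$

Impose the $k$ linear conditions $sm\perp e_1,\dots,e_k$ on $f$. By (5), (3) and (8),

$$\frac T2\mathcal G_s(m)=\frac T2\mathcal E(sm)-\frac T2\int m^2sAs\ge\frac{7\ell}2\int m^2\bar u.$$

As $\ell\ge\log2$, we have $7\ell/2\ge1+2\ell\ge1+\ell\bar u$. The last two terms of (9) thus have a nonpositive sum. $\square$

The core has the right number of modes, but it is not yet a relabeling, since $\bar u$ may be very small in places. The next result says that the chain leaves such places quickly. Put $\eta=\lambda/36$.

**Proposition 2.** *Every invariant $W\ge0$ satisfies $\frac\eta{18}\int W^2\le\mathcal E(W)+\eta\int\bar uW^2$.*

The proof is in Appendix A. On each communicating class of orbits, take the positive Perron eigenfunction of $A+\eta\bar u$. By Proposition 2, the sum of these eigenfunctions is an invariant function $W>0$ with

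$$AW+\eta\bar uW\ge\frac\eta{18}W.\tag{10}$$

We complete the core by letting each point inherit labels from its neighbors with smaller $W$. Put $j(x,y)=K(x,y)(W(x)-W(y))_+$, and define, in increasing order of $W$,

$$v(x)=\frac{\sum_yj(x,y)v(y)+\eta W(x)u(x)}{\sum_yj(x,y)+\eta W(x)\bar u(x)}.\tag{11}$$

The denominator is invariant, and it is positive by (10). Averaging (11) over $\mathcal P$ gives $\bar v=1$ by induction. Figure 1 assembles the rule. Its output satisfies $u_\star\ge0$ and $\bar u_\star=1$, so it is an exact relabeling.

```
RELABEL(π, K, 𝒫, λ)
1   u ← a minimizer of w                    ▷ core
2   W ← positive ground state of A + ηū     ▷ order of completion
3   for x in increasing order of W
4       v(x) ← right side of (11)           ▷ inherit labels
5   u⋆ ← u/4 + (1 − ū/4) v                  ▷ restore the exact mass
6   return "replace x by Px with probability u⋆(Px)/N"
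```

Figure 1: The relabeling rule on a finite state space.

### 3.2 Spectral analysis

Completing the core creates no new mode. Since the constants do not depend on the number of states, the bound also extends to continuous spaces.

**Proposition 3.** *Let $\pi$ be an invariant probability measure on a finite set or on $\mathbb R^d$, and let $K$ be a $\pi$-reversible kernel that commutes with $\mathcal P$. For every real $\lambda$ with $0<\lambda\le\lambda_k^{\rm sym}(K)$, there is a relabeling $u_\star\pi$ with*

$$\lambda_k(u_\star\pi,K)\ge\frac{\lambda}{4000\,\ell}.$$

The proof is in Appendix B. The proposition applies, for instance, to any reversible Gibbs or Metropolis sampler that treats the components symmetrically.

Theorem 1 follows by applying it to a kernel with small steps and letting the step size vanish (Appendix C). For Theorem 2, we replace the random choice of a permutation by $N$ finely interlaced regions, one for each permutation. In dimension at least three, all these regions can be connected at once, and each can retain a fixed fraction of its share of the gradient energy (Appendix D).

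## 4 A worst-case example

When $q=1$ and $\mathcal P$ is the full symmetric group, the ordering constraint attains equality in (2). Indeed, composing a test function with the sorting map gives an invariant Lipschitz function with the same norm and energy. With two parameters per component, the situation changes.

**Theorem 3.** *Let $q\ge2$, and let $\mathcal P$ be a group of block permutations containing $n\ge1$ disjoint transpositions. There is an invariant density, continuous and positive on $[0,1]^d$ and zero elsewhere, all of whose relabelings satisfy*

$$\lambda_1(\nu)\le\frac Cn\,\lambda_1^{\rm sym},$$

*where $C$ is a universal constant.*

If the transpositions generate $\mathcal P$, then $n=\log_2|\mathcal P|$, so the order of Theorems 1 and 2 is optimal. For the full symmetric group, $n=\lfloor M/2\rfloor$. The example realizes the mod 2 homology cover of a graph by moving components. Such covers were used for a different purpose in [17].

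**Proof** By (2), we may assume that $n$ is large, and after discarding at most two transpositions, that it is a multiple of $3$. There is a 3-regular graph with $n$ edges whose spectral gap exceeds a universal positive constant [18]. Number its edges $e=1,\dots,n$, and give its vertices $a$ distinct heights $h_a\in[0,1]$.

*The target.* We use the first two parameters of each component and set the others to zero. The configuration of vertex $a$ places the two components of the $e$th transposition at $(10e\pm1,0)$, except that pair $1$ is raised by $h_a$. Any remaining components are fixed at distinct distant points.

For $e=\{a,b\}$, let $\gamma_e$ be the arc, parametrized by $[0,1]$, that starts at the configuration of $a$, rotates pair $e$ uniformly by a half-turn, and moves the height of pair $1$ linearly from $h_a$ to $h_b$. It ends at the configuration of $b$ with pair $e$ swapped. The arcs $P\gamma_e$ have speed at most $5$ and meet only at their endpoints. Let $\pi_0$ be the law of $P\gamma_e(t)$, with $P$, $e$ and $t$ independent and uniform.

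An invariant test function induces a continuous function on the graph with unit-length edges. The spectral gap of the graph and the one-dimensional Poincaré inequality on each edge give $\lambda_1^{\rm sym}(\pi_0)\ge c$, for a universal $c>0$.

*Its relabelings.* We claim that $\lambda_1(\nu)\le9/(2n)$ for every relabeling $\nu$ of $\pi_0$. If $\nu$ gives mass to two connected components of the support of $\pi_0$, then $\lambda_1(\nu)=0$. Assume therefore that it lives on one connected component, on which the labels of each pair are fixed.

Let $\xi_e$ be the first coordinate of one member of pair $e$, minus $10e$. It equals $\pm1$ except on arcs over $e$, along which it changes sign. For each vertex $a$, put $\chi_a=\prod_{e\ni a}\xi_e$. Crossing an arc over $\{a,b\}$ flips $\chi_a$ and $\chi_b$ and no other $\chi$. Hence there are signs $c_a$ such that $\chi_a=-c_a$ at endpoints over $a$, and $\chi_a=c_a$ at all other endpoints. At any endpoint $\prod_a\chi_a=\prod_e\xi_e^2=1$, so $\prod_ac_a=-1$.

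Choose signs $\sigma_e$ with $\nu(\xi_e=\sigma_e)\ge\nu(\xi_e=-\sigma_e)$. Since $\prod_a\prod_{e\ni a}\sigma_e=1$, some vertex $a$ has $\prod_{e\ni a}\sigma_e\ne c_a$. The arcs over a given edge form an invariant set, so they have $\nu$-mass $1/n$. With probability $1-3/n$, a draw from $\nu$ lies over an edge not incident to $a$. Then $\chi_a=c_a$, which forces $\xi_e=-\sigma_e$ for one of the three edges $e\ni a$.

For one of these edges, both events $\{\xi_e=1\}$ and $\{\xi_e=-1\}$ thus have probability at least $(1-3/n)/3\ge1/4$. Take a test function equal to $(3\xi_e-\xi_e^3)/2$ near the support. Its variance is at least $1/2$. Its gradient has norm at most $3/2$ on the arcs over $e$ and vanishes on the others. This proves the claim.

*Smoothing.* Smooth $\pi_0$ in a large cube as in Lemma 1 of Appendix D. For small $\varepsilon$, the resulting density $\pi_0^\varepsilon$ has $\lambda_1^{\rm sym}\ge c/2$. All its relabelings have $\lambda_1<5/n$ once $\varepsilon$ is small enough. Otherwise, a weak limit as $\varepsilon\to0$ would be a relabeling of $\pi_0$ with $\lambda_1\ge5/n$, since Poincaré inequalities pass to weak limits. Rescaling to the unit cube preserves ratios of eigenvalues. $\square$

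The bottleneck in this example is detected by a function of one coordinate. Whatever the rule, some scalar parameter has a bimodal marginal.

## 5 Conclusion

We showed that a permutation-invariant target is always the exact average of permuted copies of one distribution with no more modes than the unlabeled target, provided that the time scale is relaxed by a factor $O(\log|\mathcal P|)$. This *(i)* justifies the premise of relabeling methods without any separation assumption, *(ii)* shows that identifiability constraints can do as well as probabilistic rules on regular targets, and *(iii)* identifies a cost that no rule can avoid in general.

Several questions remain open. Our rule depends on $k$, and the spectral criterion does not distinguish modes that communicate faster than the chosen time scale. The domains of Theorem 2 are intricate, and it would be useful to know when simple ones suffice. For the full symmetric group, a factor $\log M$ separates our bounds. Finally, the proof of Proposition 1 uses only local minimality. This suggests minimizing $w$ online over a parametric family, as AMOR does with its own Lyapunov function.

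## Supplementary material

### A Proof of Proposition 2

Let $\alpha,\beta$ be invariant functions with values in $[0,1]$ and $\alpha\beta=0$. We compare the core with $\alpha^2u+\beta^2$.

By (5) and (7),

$$w(\alpha^2u)-w(u)=T\big(2\mathcal G_\psi(\alpha)-\mathcal G_s(\alpha)\big)+\frac\ell2\int(1-\alpha^2)^2\bar u^2.$$

By (6) and $\bar u\le2$, this is at most $2T\mathcal E(\alpha)+\ell\int_{\{\alpha<1\}}\bar u$.

Adding $\beta^2$ leaves the entropy term unchanged, and the square roots become $\alpha\psi+\beta$ and $\alpha s+\beta$. Hence

$$\begin{aligned}w(\alpha^2u+\beta^2)-w(\alpha^2u)&=T\Big(\mathcal E(\beta)+\int\alpha(2s-4\psi)K\beta\Big)+\frac\ell2\int(\beta^4-2\beta^2)\\&\le T\Big(\mathcal E(\beta)+2\sqrt2\int\alpha K\beta\Big)-\frac\ell2\int\beta^2.\end{aligned}$$

The two differences have a nonnegative sum, by minimality. Since $2\mathcal E(\alpha)+\mathcal E(\beta)+2\sqrt2\int\alpha K\beta=\mathcal E(\sqrt2\alpha-\beta)$, we obtain

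$$\int\beta^2\le\frac{18}\lambda\mathcal E(\sqrt2\alpha-\beta)+2\int_{\{\alpha<1\}}\bar u.\tag{12}$$

Write $[z]=\min(z_+,1)$. For $r>0$, take $\alpha=[2-W/r]$ and $\beta=[W/r-2]$. Then $\sqrt2\alpha-\beta=\varphi(W/r)$, where $\varphi(z)=\sqrt2[2-z]-[z-2]$ satisfies $\int_0^\infty\varphi'(z)^2dz/z=\log6<2$. For $a\ge b\ge0$, Cauchy–Schwarz gives

$$\int_0^\infty\big(\varphi(a/r)-\varphi(b/r)\big)^2r\,dr\le(a-b)\int_b^a\!\!\int_0^\infty\varphi'(z/r)^2\,\frac{dr}r\,dz\le2(a-b)^2.$$

Integrate (12) against $r\,dr$. As $\beta=1$ when $r\le W/3$, and $\alpha<1$ only when $r<W$, we get

$$\frac1{18}\int W^2\le\frac{36}\lambda\mathcal E(W)+\int\bar uW^2.$$

Multiplying by $\eta$ concludes the proof. $\square$

### B Proof of Proposition 3

*Finite spaces.* We use the functions of Figure 1. For any $f$, the inequality of arithmetic and geometric means gives Picone's inequality

$$(f(x)-f(y))^2\ge(W(x)-W(y))\Big(\frac{f(x)^2}{W(x)}-\frac{f(y)^2}{W(y)}\Big).$$

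Multiply by $\pi(x)K(x,y)v(y)$ and sum over the pairs with $W(x)>W(y)$. Reversibility yields

$$2\mathcal E_v(f)\ge\sum_x\pi(x)\frac{f(x)^2}{W(x)}\Big(\sum_yj(x,y)v(y)-v(x)\sum_yK(x,y)(W(y)-W(x))_+\Big).$$

By (11), the term in large parentheses is the value at $x$ of $v\,(AW+\eta\bar uW)-\eta Wu$. By (10), it follows that

$$\int f^2v\le\frac{1296}\lambda\mathcal E_v(f)+18\int f^2u.$$

Since $\bar u\le2$, we have $u/4+v/2\le u_\star\le u/4+v$. For $f$ in the subspace of Proposition 1, therefore,

$$\int f^2u_\star\le73T\,\mathcal E_{u/4}(f)+\frac{2592}\lambda\mathcal E_{v/2}(f)\le\frac{4000\,\ell}\lambda\mathcal E_{u_\star}(f).$$

Any $k+1$ functions have a nontrivial combination in this subspace.

*Continuous spaces.* Let $\mathcal F_n$ be the finite algebra generated by the images under $\mathcal P$ of the dyadic cubes of side $2^{-n}$ in $[-n,n)^d$. These algebras increase and generate the Borel sets, and $\mathcal P$ permutes the atoms of each. Projecting $\pi(dx)K(x,dy)$ onto the atoms of positive mass gives a finite reversible chain that commutes with $\mathcal P$. Its invariant functions lift to invariant functions with the same norm and energy, so it satisfies the hypothesis with the same $\lambda$.

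The finite case gives $\mathcal F_n$-measurable functions $u_n$ with $0\le u_n\le N$ and $\bar u_n=1$. Along a subsequence, $u_n\to u_\star$ weakly-$*$ in $L^\infty(\pi)$, and $u_\star\pi$ is a relabeling.

Fix bounded functions $f_0,\dots,f_k$. For each $n$ there is a unit vector $a_n$ such that $g_n=\sum_ia_{n,i}\,\mathbb E_\pi[f_i\mid\mathcal F_n]$ satisfies

$$\int g_n^2u_n\le\frac{4000\,\ell}\lambda\mathcal E_{u_n}(g_n).$$

Along a further subsequence, $a_n\to a$ and $g_n\to f=\sum_ia_if_i$ in $L^2(\pi)$. As $u_n\le N$, replacing $g_n$ by $f$ changes both sides by $o(1)$. Both sides are then integrals of $u_n$ against fixed integrable functions, so the inequality passes to the limit. $\square$

### C Proof of Theorem 1

Let $\lambda=\lambda_k^{\rm sym}$. It is finite because $\pi$ is a density, and we may assume that it is positive. Let $X\sim\pi$, let $Z$ be an independent standard Gaussian vector, and put $Y_t=X+\sqrt tZ$. Given $Y_t$, draw a conditionally independent copy $X'$ of $X$. The transition $X\to X'$ is the proximal sampler $K_t$ of [19]. It is reversible and commutes with $\mathcal P$. We denote its forms by $\mathcal E^t$ and $\mathcal E^t_u$.

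*Step 1: $\lambda_k^{\rm sym}(K_t)\ge t\lambda/4$ when $t\lambda\le1$.* For bounded invariant $f$, put $f_r(y)=\mathbb E[f(X)\mid Y_r=y]$ and $a(r)=\mathbb Ef_r(Y_r)^2$. The density $p_r$ of $Y_r$ and the product $p_rf_r$ both solve the heat equation, so $(\partial_r-\frac12\Delta)(p_rf_r^2)=-p_r|\nabla f_r|^2$. Integration gives the standard identity $a'(r)=-\mathbb E|\nabla f_r(Y_r)|^2$, used in [20] to analyze this sampler. We also have $a(r)\le\int f^2$ and $a(t)=\int f^2-\mathcal E^t(f)$.

Define

$$g(x)=\frac2t\int_{t/2}^t\mathbb Ef_r(x+\sqrt rZ)\,dr.$$

This is an invariant test function that depends linearly on $f$. By Jensen's inequality and the identities above,

$$\int|\nabla g|^2\le\frac2t\big(a(t/2)-a(t)\big)\le\frac2t\mathcal E^t(f),\qquad\int fg=\frac2t\int_{t/2}^ta(r)\,dr\ge\int f^2-\mathcal E^t(f).$$

Suppose that all nontrivial combinations $f$ of some $k+1$ bounded invariant functions had $\mathcal E^t(f)<\frac{t\lambda}4\int f^2$. Cauchy–Schwarz would give $\int g^2\ge\frac9{16}\int f^2$. All the corresponding $g$ would then satisfy $\int|\nabla g|^2<\frac89\lambda\int g^2$, contradicting the definition of $\lambda$.

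*Step 2: the limit $t\to0$.* Proposition 3 provides relabelings $u_t\pi$ with

$$\lambda_k(u_t\pi,K_t)\ge\frac{t\lambda}{16000\,\ell}.\tag{13}$$

Take a sequence $t\to0$ along which $u_t\to u$ weakly-$*$. Then $\nu=u\pi$ is a relabeling. We claim that for every test function $f$,

$$t^{-1}\mathcal E^t_{u_t}(f)\longrightarrow\int|\nabla f|^2u.\tag{14}$$

Put $Z'=(Y_t-X')/\sqrt t$, which is also standard Gaussian. Let $\gamma$ be the standard Gaussian law. With respect to $\pi\otimes\gamma\otimes\gamma$, the triple $(X,Z,Z')$ has density

$$\frac{\pi(x+\sqrt t(z-z'))}{p_t(x+\sqrt tz)}.$$

By continuity of translations in $L^1$, the numerator and the denominator both tend to $\pi(x)$ in probability. By Scheffé's lemma, the law of the triple tends to $\pi\otimes\gamma\otimes\gamma$ in total variation.

The left side of (14) is the expectation of

$$u_t(X)\,\frac{\big(f(X+\sqrt t(Z-Z'))-f(X)\big)^2}{2t}.$$

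This variable is at most a constant times $|Z-Z'|^2$, so it is bounded in $L^2$ under both laws. We may therefore use the product law, with an error $o(1)$. Under that law, the fraction converges in $L^1$ to $\frac12\langle\nabla f(X),Z-Z'\rangle^2$, whose conditional mean given $X$ is $|\nabla f(X)|^2$. This proves (14).

For fixed test functions $f_0,\dots,f_k$, the quadratic forms $\int f^2u_t$ and $t^{-1}\mathcal E^t_{u_t}(f)$ thus converge uniformly on the unit sphere of coefficients. Compactness of this sphere and (13) give $\lambda_k(\nu)\ge\lambda/(16000\,\ell)$. $\square$

### D Proof of Theorem 2

Let $F:\mathbb R^d\to[0,1]^d$ replace each coordinate by its distance to $2\mathbb Z$. For a probability measure $\nu$ on the cube, let $\nu^\varepsilon$ be the law of $F(X+\varepsilon Z)$, where $X\sim\nu$ and $Z$ is an independent standard Gaussian vector. This law has a continuous positive density on the cube, and the operation commutes with $\mathcal P$.

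**Lemma 1.** *We have $1/\lambda_k(\nu^\varepsilon)\le1/\lambda_k(\nu)+\varepsilon^2$. The same holds for $\lambda_k^{\rm sym}$ when $\nu$ is invariant.*

**Proof** For a test function $f$, put $g(x)=\mathbb Ef(F(x+\varepsilon Z))$. This is a test function, it depends linearly on $f$, and it is invariant if $f$ is. Jensen's inequality and the Gaussian Poincaré inequality give

$$\int|\nabla g|^2d\nu\le\int|\nabla f|^2d\nu^\varepsilon,\qquad\int f^2d\nu^\varepsilon\le\int g^2d\nu+\varepsilon^2\int|\nabla f|^2d\nu^\varepsilon.$$

Among the combinations of $k+1$ functions $f$, choose a nontrivial one for which $g$ satisfies (1). $\square$

We now homogenize the relabeling $\nu$ of Theorem 1, using standard compactness arguments (see [21]).

*Step 1: a piecewise constant rule.* For $1/H\in\mathbb N$, the hyperplanes $x_i\in H\mathbb Z$ and $x_i-x_j\in H\mathbb Z$ triangulate the cube, where $i,j$ index scalar coordinates. The group permutes the simplices. The vertices of a simplex have distinct coordinate sums, so an element that preserves a simplex or a facet fixes it pointwise. A nontrivial block permutation has a fixed space of codimension at least $q\ge2$. Hence $\mathcal P$ acts freely on simplices and on facets.

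Let $u$ be the average of the continuous positive function $d\nu^\varepsilon/d\pi^\varepsilon$ on each simplex. Then $u>0$ and $\bar u=1$. Taking first $\varepsilon$ and then $H$ small makes the ratio of $u\pi$ to $\nu^\varepsilon$ uniformly close to $1$. By Lemma 1, we can arrange that

$$\lambda_k(u\pi)\ge\lambda_k(\nu)/2.\tag{15}$$

Fix these *coarse* simplices. For $H/h\in\mathbb N$, the triangulation of mesh $h$ subdivides them into *fine* simplices.

*Step 2: the domain.* We color the cube by elements of $\mathcal P$ so that $\operatorname{col}(Qx)=\operatorname{col}(x)Q^{-1}$. The set $\mathcal D_h$ of points colored by the identity is then a fundamental domain. It suffices to color one coarse simplex $C$ in each orbit.

In the periodic coordinates $y=x/h\bmod1$, consider the sets

$$B_1=\{y_2<\tfrac12<y_3\},\qquad B_2=\{y_3<\tfrac12<y_1\},\qquad B_3=\{y_1<\tfrac12<y_2\}.$$

They are disjoint, and each has density $1/4$. Slice $B_1$ by the value of $y_2$, $B_2$ by $y_3$, and $B_3$ and the remainder by $y_1$. In each of the four sets, give the color $P$ to a fraction $u(PC)/N$. For each coordinate direction, color $P$ then contains a periodic union of lines in that direction, of density $u(PC)/(4N)$.

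We make two small modifications. First, on one interior fine facet in each orbit, center $N$ small disjoint axis-parallel cubes at fixed barycentric positions, give them the $N$ colors, and transport them by $\mathcal P$. Every color now crosses every interior facet.

Second, we connect each color class inside each fine simplex of $C$. Cut that simplex into convex cells of one color each. If the interior of a color class is disconnected, join two of its components by a segment that has its endpoints inside cells and misses all faces of codimension two. Give that color to a thin prism around the segment. Since $d\ge3$, a convex cell pierced by a thin prism remains connected, and adjacent cells remain in contact. No other color gains a component, so finitely many prisms suffice.

Up to translation and scaling by $h$, only finitely many colored fine simplices occur, and the list does not depend on $h$. We use the same prisms for each type. All modifications then lie in a fixed periodic set, scaled by $h$. Its density can be made arbitrarily small. Since $d\ge3$, so can the density of the lines in each coordinate direction that meet it. We obtain the following properties.

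- **(a)** Every weak-$*$ limit of $N\mathbf 1_{\mathcal D_h}$ as $h\to0$ is at most $2u$.
- **(b)** For each coarse simplex $C$ and each direction $i$, the set $\mathcal D_h$ contains $C\cap hR$, where $R$ is a fixed periodic union of lines in direction $i$, of density $\vartheta\ge u(C)/(5N)$.
- **(c)** The intersection of $\mathcal D_h$ with a fine simplex, or with the union of two that share a facet, is a polyhedron with nonempty connected interior. Up to translation and scaling by $h$, these polyhedra belong to a fixed finite list.

*Step 3: compactness.* Each polyhedron in (c) is a finite union of convex cells linked through facets, so it satisfies a Poincaré inequality. By scaling, all these inequalities hold with constant $O(h^2)$.

For a test function $f$, define a continuous function $J_hf$, affine on each fine simplex, as follows. Its value at a vertex is the mean of $f$ over $\mathcal D_h\cap S$, for one chosen fine simplex $S$ containing that vertex. Chaining the inequalities around each vertex gives

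$$\|\nabla J_hf\|_{L^2([0,1]^d)}+h^{-1}\|f-J_hf\|_{L^2(\mathcal D_h)}\le C'\|\nabla f\|_{L^2(\mathcal D_h)}.$$

Equivalence of norms on affine functions also gives $\|J_hf\|_{L^2([0,1]^d)}\le C'\|J_hf\|_{L^2(\mathcal D_h)}$. The constant $C'$ is independent of $h$ and will not enter the final bound.

Put $\nu_h=N\mathbf 1_{\mathcal D_h}\pi$, and suppose that $\lambda_k(\nu_h)<a$ for all $h$. Choose $k+1$ test functions, orthonormal in $L^2(\nu_h)$, whose unit combinations have energy at most $a$. By Rellich's theorem, their images under $J_h$ converge in $L^2$, along a subsequence, to functions in $H^1$. Fix a unit combination $f_h$, and let $f$ be the corresponding limit. Then $\|f_h-f\|_{L^2(\mathcal D_h)}\to0$, and (a) gives

$$\int f^2u\,d\pi\ge\frac12.\tag{16}$$

*Step 4: the energy.* Fix $C$ and $i$, and put $R_h=C\cap hR$ as in (b). For a smooth $\zeta$ supported inside $C$, integration by parts along the lines of $R_h$ gives

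$$\int_{R_h}\zeta\,\partial_if_h\,dx=-\int_{R_h}f_h\,\partial_i\zeta\,dx\longrightarrow\vartheta\int_C\zeta\,\partial_if\,dx.$$

The sequence $\mathbf 1_{R_h}\partial_if_h$ is bounded in $L^2(C)$, so it converges weakly to $\vartheta\,\partial_if$. Integrating $(\partial_if_h)^2\ge2\,\partial_if_h\,\partial_if-(\partial_if)^2$ over $R_h$ yields

$$\liminf_{h\to0}\int_C(\partial_if_h)^2d\nu_h\ge N\vartheta\int_C(\partial_if)^2d\pi\ge\frac15\int_C(\partial_if)^2u\,d\pi.$$

Summing over $C$ and $i$ gives $\int|\nabla f|^2u\,d\pi\le5a$. Test functions are dense in $H^1$ of the cube, so (16) implies $\lambda_k(u\pi)\le10a$.

This is impossible for $a=\lambda_k(u\pi)/11$. By (15), some $h$ therefore satisfies $\lambda_k(\nu_h)\ge\lambda_k(\nu)/22$, and Theorem 1 gives the stated constant. $\square$
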